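\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hJ}{\widehat{J}}

\title{Principal Differences Analysis: An Elementary Proof of Concentration under the Null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof, from first principles, of the central guarantee for the principal differences analysis (PDA) of Mueller and Jaakkola: two samples from the same distribution are close in Wasserstein distance along every direction at once. The proof consists of an inequality for sorted vectors and one induction on the sample size. It uses no net, duality theorem or empirical process inequality. It also gives explicit constants and removes the dimension from the original bound. In addition, we reprove the companion lower bound, show that the other two theorems of the original paper are false as printed, and prove corrected versions of both.
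\end{abstract}

\section{Introduction}

A method that searches many projections for a difference between two populations may find one by chance. PDA \cite{MJ} searches all of them. Given $n$ samples each of $X,Y\in\R^d$, it reports the largest squared Wasserstein distance $\hJ^*$ between one-dimensional projections of the two samples. The square root of this statistic is now called the max-sliced 2-Wasserstein distance. Two questions decide whether it can be trusted: (Q1) Is $\hJ^*$ small when $\mathbb{P}_X=\mathbb{P}_Y$? (Q2) When the populations differ, is $\hJ^*$ large, and does the best projection select the right features?

Theorem 2 of \cite{MJ} answers (Q1). For identical distributions with a continuous positive density on the ball of radius $R$, it gives universal constants $C_1,C_2>0$ such that
\begin{equation}\label{original}
\Pr(\hJ^*\ge\epsilon)<C_1\Big(1+\frac{R^2}{\epsilon}\Big)^d\exp\Big(-\frac{C_2}{R^4}\,n\epsilon^2\Big).
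\end{equation}
That paper has four theorems and does not single one out. We take (\ref{original}) as the main one, since it is the result that controls the search over directions.

In this work, we prove (\ref{original}) with $C_1=2$ and $C_2=1/128$, with no density assumption and without the factor $(1+R^2/\epsilon)^d$. The idea is to compare the samples through the functions $|\beta^Tx-t|$ instead of through their cdfs. Sorting shows that these functions control the squared distance. Since $|z|=\max\{z,-z\}$, the absolute values can then be removed one sample at a time, after which the maximum over directions is just a Euclidean norm.

We also treat the three theorems of \cite{MJ} that concern (Q2). Theorem 1 is proved at full strength. Theorems 3 and 4 cannot be proved as printed, so for these we give a counterexample and prove corrected statements.

\section{Related Work}

The proof of (\ref{original}) in \cite{MJ} handles one direction by passing from quantile functions to cdfs and invoking the Dvoretzky--Kiefer--Wolfowitz inequality. It reaches all directions through a covering number estimate for the sphere, a union bound and a Lipschitz lemma. A later route controls the cdfs of all projections together by Vapnik--Chervonenkis inequalities for half-spaces; see \cite{NH,HRW}. Both routes rely on a uniform deviation theorem for cdfs, and both give bounds that grow with $d$.

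That the dimension can be removed is already known. Boedihardjo \cite{B} proved a dimension-free bound in expectation using Gaussian symmetrization, Dudley's entropy integral and the majorizing measure theorem. Wang, Boedihardjo and Xie \cite{WBX} give the corresponding two-sample tail bound, which is our Theorem \ref{null} up to constants. Closest to our setting is Lemma 3 of Nguyen \cite{N}, which starts from Kantorovich duality for the squared cost and bounds the expected uniform error of the projected costs by $70R^2/\sqrt n$. A tail bound follows on adding McDiarmid's inequality. These works also cover cases outside (\ref{original}), such as other exponents or unequal populations. Our contribution to (Q1) is the proof, which goes directly to the tail bound and needs none of these tools.

Our two lemmas have recognizable ancestors. Lemma \ref{sorted} is in the spirit of Rio's bounds on Wasserstein distances by Zolotarev distances \cite{R}. Lemma \ref{induction} combines symmetrization, the term-by-term replacement behind the contraction principle of Ledoux and Talagrand \cite[Theorem 4.12]{LT}, and the potential $\cosh\|w\|$ of Pinelis \cite{P}. Contraction inside an exponential moment is also used in \cite{GRS}. We borrow these ideas but need none of the theorems: for the absolute value, contraction reduces to the fact that the larger and the smaller of two numbers add up to their sum.

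Theorem 3 of \cite{MJ} is derived there from a quantitative Cram\'er--Wold theorem of Jirak \cite{J}. Our corrected version uses a union bound and classical Fourier smoothing instead. See \cite{BG} for quantitative Cram\'er--Wold results in transport distance.

\section{Framework for PDA with the Wasserstein Distance}

For real random variables, let $D(Z,W)$ be the minimum of $\E(Z-W)^2$ over all couplings of their laws. Let $x^{(1)},\dots,x^{(n)}\sim\mathbb{P}_X$ and $y^{(1)},\dots,y^{(n)}\sim\mathbb{P}_Y$ be independent, and let $\widehat X,\widehat Y$ follow the two empirical distributions. All norms are Euclidean unless marked otherwise. On $\B=\{\beta\in\R^d:\|\beta\|\le1,\ \beta_1\ge0\}$, define
\[
J(\beta)=D(\beta^TX,\beta^TY),\qquad \hJ(\beta)=D(\beta^T\widehat X,\beta^T\widehat Y),
\]
and denote their maxima by $J^*$ and $\hJ^*$. Both functions are even, so the sign constraint on $\beta_1$ does not affect the maxima.

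If $u,v\in\R^n$ list the values $\beta^Tx^{(i)}$ and $\beta^Ty^{(i)}$ in nondecreasing order, then matching $u_i$ with $v_i$ is a coupling. Hence
\begin{equation}\label{match}
n\hJ(\beta)\le\|u-v\|^2=u^T(u-v)+v^T(v-u).
\end{equation}
The main theorem uses nothing else about $D$. For the results on (Q2), we also use the triangle inequality for $\sqrt D$, and the convexity of $D$ in the pair of laws. Convexity holds because an average of couplings is a coupling of the averaged laws.

\section{Theoretical Results}

We assume throughout that $\|X\|,\|Y\|\le R$ almost surely and that $\epsilon>0$. The theorems are numbered as their counterparts in \cite{MJ}, and their proofs are in Supplementary Information \S\ref{proofs}. The first is Theorem 1 of \cite{MJ}, with the factor $4$ in front of the exponential removed.

\begin{thm}\label{lower}
If $J(\beta^*)\ge\Delta$ for some $\beta^*\in\B$, then
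\[
\Pr(\hJ^*\le\Delta-\epsilon)\le\exp\Big(-\frac{n\epsilon^2}{16R^4}\Big).
\]
\end{thm}

The second is the main theorem, and it implies (\ref{original}). Its proof in \S\ref{mainproof} is independent of the other results.

\begin{thm}\label{null}
If $X$ and $Y$ have the same distribution, then
\[
\Pr(\hJ^*\ge\epsilon)\le2\exp\Big(-\frac{n\epsilon^2}{128R^4}\Big).
\]
\end{thm}

The remaining results of \cite{MJ} measure differences in $\R^d$ by
\[
T_a(X,Y)=\big|\Pr(X\in[-a,a]^d)-\Pr(Y\in[-a,a]^d)\big|.
\]
They assume continuous densities that are positive in the ball of radius $R$, zero means, $\operatorname{Var}(X_\ell)=1$ for all $\ell$, and sub-Gaussian tails for $Y$. Let $\Phi$ be the supremum of the densities of $\alpha^TY$ over unit vectors $\alpha$,\footnote{In \cite{MJ} the supremum runs over $\B$. Read literally, this gives $\Phi=\infty$ and $g=0$. Our counterexample applies under either reading.} let $\psi=\|\operatorname{Cov}(X)\|_1$, and put
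\begin{align*}
g(z)&=z^4(1+\Phi)^{-4},\\
h(z)&=\min\big\{(a+d)^d(z+d)+e^{-a^2/2}+\psi e^{-1/(\sqrt2\psi)},\ \ d(z+e^{-a^2/2})\big\}.
\end{align*}
The first entry of the minimum exceeds $1$, so $T_a>h(z)$ just means $T_a>d(z+e^{-a^2/2})$.

Theorem 3 of \cite{MJ} asserts that if $T_a(X,Y)>h(g(\Delta))$ for some $a\ge0$, then $\hJ^*>C\Delta-\epsilon$ with probability exceeding $1-C_1\exp(-C_2n\epsilon^2/R^4)$, for universal positive constants. This is false (\S\ref{counter}). It becomes true when $g$ is replaced by its inverse, with the sub-Gaussian assumption read as a two-sided bound on each coordinate.

\begin{thm}\label{cube}
Suppose that $\Phi<\infty$ and that $\Pr(|Y_\ell|>y)\le(K/y)e^{-y^2/2}$ for all $y>0$ and all $\ell$. If $T_a(X,Y)>h(\delta)$ for some $a\ge0$ and $\delta>0$, then $J^*\ge c_K\,g(\delta)$, where $c_K>0$ depends only on $K$. Consequently,
\[
\Pr\big(\hJ^*\le c_K\,g(\delta)-\epsilon\big)\le\exp\Big(-\frac{n\epsilon^2}{16R^4}\Big).
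\]
\end{thm}

The proof also recovers the printed statement if $C$ is allowed to depend on $R$ and $\Phi$.

Theorem 4 of \cite{MJ} concerns a set $S$ of $k$ features such that $X_{S^C}$ and $Y_{S^C}$ have the same law and $T_a(X_S,Y_S)\ge h(g(\epsilon(d+1)/C))$; the subscript $a$ is left implicit there. It asserts that the $k$-sparse maximizer of $\hJ$ has support exactly $S$, with a failure probability exponentially small in $n$. This too is false, because two different sets can satisfy the hypothesis (\S\ref{counter}). We replace the hypothesis by a gap between $S$ and its competitors.

\begin{thm}\label{sparse}
Let $|S|=k\ge1$. Let $J_S$ be the maximum of $J$ over $\beta\in\B$ supported within $S$, and let $J'$ be its supremum over $k$-sparse $\beta\in\B$ whose support is not $S$. If $\sqrt{J_S}\ge\sqrt{J'}+4\sqrt\epsilon$, then with probability at least
\[
1-4\exp\Big(-\frac{n\epsilon^2}{128R^4}\Big),
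\]
every maximizer of $\hJ$ among the $k$-sparse vectors of $\B$ has support exactly $S$.
\end{thm}

\section{Conclusion}

The null guarantee for PDA follows from sorting and a single induction, in a form that does not involve the dimension. The argument depends on the quadratic cost through the identity in (\ref{match}). It does not recover the $n^{-1/2}$ rate of \cite{B} for the max-sliced 1-Wasserstein distance, and an equally short proof of that result would be of interest.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Information}\end{center}

\section{Proofs and Auxiliary Lemmas}\label{proofs}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
McDiarmid's inequality \cite{M} states that if a function $f$ of $N$ independent variables changes by at most $c$ when any one variable is changed, then $\Pr(f\le\E f-\epsilon)\le\exp(-2\epsilon^2/(Nc^2))$.

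Take $f=\hJ(\beta^*)\le\hJ^*$. By convexity of $D$, we have $\E f\ge J(\beta^*)\ge\Delta$. Each sample point has mass $1/n$ and all transport costs lie in $[0,4R^2]$, so moving one point changes $f$ by at most $4R^2/n$. Apply the inequality with $N=2n$ and $c=4R^2/n$.
\end{proof}

\subsection{Proof of Theorem \ref{null}}\label{mainproof}

\begin{proof}
Rescale so that $R=1$. Let
\[
M=\max_{\|\beta\|\le1,\ |t|\le1}\ \sum_{i=1}^n\big(|\beta^Tx^{(i)}-t|-|\beta^Ty^{(i)}-t|\big),
\]
and let $M'$ be the same quantity with the samples exchanged. Then $M$ and $M'$ have the same law, and (\ref{match}) and Lemma \ref{sorted} below give $n\hJ^*\le M+M'$.

For $\lambda>0$, put $p_i=\sqrt2\lambda\,(x^{(i)},1)$, $q_i=\sqrt2\lambda\,(y^{(i)},1)$ and $\theta=(\beta,-t)/\sqrt2$. Then $\|p_i\|,\|q_i\|\le2\lambda$, $\|\theta\|\le1$ and $\theta^Tp_i=\lambda(\beta^Tx^{(i)}-t)$, and similarly for $q_i$. Convexity of the exponential and Lemma \ref{induction} below, with $w=0$, give
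\begin{equation}\label{mgf}
\E e^{\lambda n\hJ^*/2}\le\E e^{\lambda M}\le2\cosh^n(4\lambda)\le2e^{8n\lambda^2}.
\end{equation}
By Markov's inequality, $\Pr(\hJ^*\ge\epsilon)\le2e^{8n\lambda^2-\lambda n\epsilon/2}$. Take $\lambda=\epsilon/32$.
\end{proof}

\begin{lem}\label{sorted}
If $u,v\in[-1,1]^n$ are nondecreasing, then for some $t\in[-1,1]$,
\[
u^T(u-v)\le\sum_{i=1}^n\big(|u_i-t|-|v_i-t|\big).
\]
\end{lem}

\begin{proof}
Since $u_i=\frac12\int_{-1}^1\operatorname{sign}(u_i-z)\,dz$, the vector $u$ is an average of nondecreasing vectors $s\in\{-1,1\}^n$. One of these satisfies $u^T(u-v)\le s^T(u-v)$. As $v$ is also nondecreasing, some $t$ has $s_i(v_i-t)=|v_i-t|$ for all $i$: take the last $v_i$ with $s_i=-1$, or $t=-1$ if there is none. Then
\[
s^T(u-v)=\sum_i\big(s_i(u_i-t)-|v_i-t|\big)\le\sum_i\big(|u_i-t|-|v_i-t|\big).\qedhere
\]
\end{proof}

\begin{lem}\label{induction}
Let $p_1,q_1,\dots,p_n,q_n$ be i.i.d.\ random vectors of norm at most $r$ in a Euclidean space. For every vector $w$,
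\[
V_n(w):=\E\max_{\|\theta\|\le1}\exp\Big(\theta^Tw+\sum_{i=1}^n\big(|\theta^Tp_i|-|\theta^Tq_i|\big)\Big)\le2\cosh\|w\|\,\cosh^n(2r).
\]
\end{lem}

\begin{proof}
We use induction on $n$, starting from $V_0(w)=e^{\|w\|}\le2\cosh\|w\|$. For a continuous function $f$ of $\theta$, write
\[
F[f]=\max_{\|\theta\|\le1}\exp\Big(f(\theta)+\theta^Tw+\sum_{i<n}\big(|\theta^Tp_i|-|\theta^Tq_i|\big)\Big).
\]
Let $\phi(\theta)=\theta^Tp_n$ and $\chi(\theta)=\theta^Tq_n$. These have the same law and are independent of the earlier pairs, so convexity of the exponential gives
\[
2V_n(w)=2\,\E F\big[|\phi|-|\chi|\big]\le\E F\big[2|\phi|\big]+\E F\big[-2|\chi|\big]=\E\Big(F\big[2|\phi|\big]+F\big[-2|\phi|\big]\Big).
\]
Now $F[2|\phi|]$ equals the larger of $F[2\phi]$ and $F[-2\phi]$, while $F[-2|\phi|]$ is at most the smaller. Therefore
\[
2V_n(w)\le\E\big(F[2\phi]+F[-2\phi]\big)=\E\big(V_{n-1}(w+2p_n)+V_{n-1}(w-2p_n)\big).
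\]
The induction closes on taking $z=2p_n$ in
\[
\cosh\|w+z\|+\cosh\|w-z\|\le2\cosh\|w\|\cosh\|z\|.
\]
To verify this last inequality, expand $\cosh\|w\pm z\|=\sum_{j\ge0}(\|w\|^2+\|z\|^2\pm2w^Tz)^j/(2j)!$. In the sum of the two series, odd powers of $w^Tz$ cancel and even powers have nonnegative coefficients. For given norms, the left side is thus largest when $w$ and $z$ are parallel, and in that case equality holds.
\end{proof}

\subsection{Proof of Theorem \ref{cube}}

\begin{proof}
By Theorem \ref{lower}, it suffices to bound $J^*$. Write $Q=[-a,a]^d$. The hypothesis says $T_a>d(\delta+e^{-a^2/2})$, so $\delta<1$.

\emph{Case $a\ge K$.} Here $\Pr(|Y_\ell|>a)\le e^{-a^2/2}$ for each $\ell$. Thus $\Pr(Y\notin Q)<T_a$, which forces $\Pr(X\notin Q)\ge T_a$. By the union bound, some $\ell$ has $\Pr(|X_\ell|>a)>\delta+e^{-a^2/2}$. With $r=\delta/(4\Phi)$, the density bound gives $\Pr(|Y_\ell|>a-r)\le\delta/2+e^{-a^2/2}$. Every coupling therefore has $|X_\ell-Y_\ell|\ge r$ with probability at least $\delta/2$, and
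\[
J^*\ge D(X_\ell,Y_\ell)\ge\frac{\delta^3}{32\Phi^2}\ge\frac{g(\delta)}{32}.
\]

\emph{Case $a<K$.} Put $\tau=e^{-K^2/2}$ and $\eta=\tau/(16(1+\Phi))$. The hypothesis gives $d\tau<T_a\le1$, so $d$ is bounded in terms of $K$. With $U$ uniform on $[-1,1]$, define
\[
f_b(x)=\prod_{\ell=1}^d\Pr(|x_\ell+\eta U|\le b),\qquad b_-=\max\{a-\eta,0\},\quad b_+=a+\eta.
\]
Then $0\le f_{b_-}\le\mathbf 1_Q\le f_{b_+}\le1$, and $f_{b_-}(x)=f_{b_+}(x)$ unless some $|x_\ell|$ is within $2\eta$ of $a$. Hence $\E(f_{b_+}-f_{b_-})(Y)\le8d\Phi\eta\le T_a/2$. It follows that one of $b=b_\pm$ satisfies $|\E f_b(X)-\E f_b(Y)|\ge T_a/2\ge\tau/2$.

By Fourier inversion, $f_b(x)=\int e^{i\xi^Tx}\prod_\ell\omega(\xi_\ell)\,d\xi$, where $\omega(s)=\sin(bs)\sin(\eta s)/(\pi\eta s^2)$. From $|\omega(s)|\le\min\{K+1,\ |s|^{-1},\ \eta^{-1}s^{-2}\}$ we get
\[
\int|\omega(s)|\,ds\le2K+4+2\log(1/\eta),\qquad\int|s|^{1/2}|\omega(s)|\,ds\le8\eta^{-1/2}.
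\]
Coupling the projections along $\xi$ optimally gives
\[
\big|\E e^{i\xi^TX}-\E e^{i\xi^TY}\big|\le\min\big\{2,\ \|\xi\|\sqrt{J^*}\big\}\le\sqrt2\,(J^*)^{1/4}\sum_\ell|\xi_\ell|^{1/2}.
\]
Combining these estimates and using $d<1/\tau$, we obtain a constant $C_K$ such that
\[
\frac\tau2\le8\sqrt2\,d\,(J^*)^{1/4}\,\eta^{-1/2}\big(2K+4+2\log(1/\eta)\big)^{d-1}\le\frac{C_K\,(J^*)^{1/4}}{\eta}.
\]
Thus $J^*\ge c_K(1+\Phi)^{-4}\ge c_K\,g(\delta)$.
\end{proof}

To recover the printed statement with a non-universal constant, suppose $T_a>h(g(\Delta))$. Then $a<R$ and $\Delta<1+\Phi$. Boundedness gives the tail condition with $K=Re^{R^2/2}>a$. The second case therefore applies and yields $J^*\ge c_K(1+\Phi)^{-5}\Delta$, and Theorem \ref{lower} supplies the probability bound.

\subsection{Proof of Theorem \ref{sparse}}

\begin{proof}
Let $\widehat X'$ come from an independent copy of the $x$-sample. By convexity of $D$,
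\[
\max_{\beta\in\B}D(\beta^T\widehat X,\beta^TX)\le\E\Big[\max_{\beta\in\B}D(\beta^T\widehat X,\beta^T\widehat X')\ \Big|\ x^{(1)},\dots,x^{(n)}\Big].
\]
By Jensen's inequality, the left side satisfies the exponential moment bound (\ref{mgf}) after rescaling, and hence the tail bound of Theorem \ref{null}. The same holds for $Y$. The triangle inequality now gives, with probability at least $1-4\exp(-n\epsilon^2/(128R^4))$,
\begin{equation}\label{uniform}
\Big|\sqrt{\hJ(\beta)}-\sqrt{J(\beta)}\Big|<2\sqrt\epsilon\quad\text{for all }\beta\in\B.
\end{equation}
On this event, a vector attaining $J_S$ has $\hJ^{1/2}>\sqrt{J_S}-2\sqrt\epsilon\ge\sqrt{J'}+2\sqrt\epsilon$. Every $k$-sparse vector whose support is not $S$ has $\hJ^{1/2}<\sqrt{J'}+2\sqrt\epsilon$, so it is not a maximizer.
\end{proof}

\section{Details of the counterexample}\label{counter}

One family of examples refutes Theorems 3 and 4 of \cite{MJ} as printed. Take $d=3$, let $a$ be large, and put $R=3a$, $\kappa=6e^{-a^2/2}$ and $\rho=e^{-5a^2}$. Let $V$ have density proportional to $\max\{R-\|v\|,0\}$, let $U$ have independent symmetric triangular coordinates, and let $\sigma$ be a uniform sign. With all choices made independently, set
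\[
(X,Y)=\begin{cases}
(V,V)&\text{with probability }\rho,\\
(U+2a\sigma e_1,\ U)&\text{with probability }\kappa,\\
(U,U)&\text{otherwise.}
\end{cases}
\]
Choose the variances of the $U_\ell$ so that
\[
\operatorname{Var}(X_\ell)=(1-\rho)\operatorname{Var}(U_\ell)+\rho\operatorname{Var}(V_\ell)+4a^2\kappa\,\mathbf 1\{\ell=1\}=1.
\]
They tend to $1$ as $a\to\infty$. A triangular law of variance $1$ has half-width $\sqrt6$, so $\|U\|<5$ for large $a$.

Both $X$ and $Y$ are centered. Their densities are continuous, and positive exactly on the open ball of radius $R$. Moreover,
\[
\Pr(\|Y\|>y)\le\mathbf 1\{y<5\}+\rho\,\mathbf 1\{y<3a\}\le(K/y)e^{-y^2/2}
\]
with $K$ independent of $a$. The standing assumptions of \cite{MJ} therefore hold. The displayed coupling shows that
\[
J^*\le4a^2\kappa=24a^2e^{-a^2/2},\qquad T_a(X_S,Y_S)=\kappa\quad\text{whenever }1\in S.
\]
Put $\Delta=e^{-a^2/8}$. Then $g(\Delta)<e^{-a^2/2}$, and so $h(g(\Delta))<\kappa$.

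\emph{Theorem 3 of \cite{MJ}.} Its hypothesis holds. With $\epsilon=C\Delta/2$, it would give $\Pr(\hJ^*>C\Delta/2)\to1$ as $n\to\infty$. But $\hJ^*\to J^*$ in probability by (\ref{uniform}), whose derivation used only boundedness. We would thus have $Ce^{-a^2/8}/2\le24a^2e^{-a^2/2}$ for all large $a$, which is impossible for a fixed $C>0$.

\emph{Theorem 4 of \cite{MJ}.} Fix a large $a$ and any $C>0$, and take $k=2$ and $\epsilon=C\Delta/4$. Since $X_2=Y_2$ and $X_3=Y_3$ in the coupling, both $S=\{1,2\}$ and $S=\{1,3\}$ satisfy the hypothesis. The support of the sparse maximizer would then equal each of these two sets with probability tending to $1$, a contradiction.

\end{document}
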